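\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rcs}{R_{\mathrm{cs}}}
\newcommand{\Rup}{R_{\mathrm{up}}}
\newcommand{\Raux}{R_{\mathrm{aux}}}
\newcommand{\Rn}{R_{\mathrm{nest}}}
\allowdisplaybreaks

\begin{document}
\title{Worst-Case Gaps of Capacity Bounds for Symmetric, Multi-Relay, Single Receiver C-RANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Cloud Radio Access Network (C-RAN) downlink is considered with $M$ relays, equal fronthaul capacities, one receiver, and a symmetric multiple access channel (MAC) with finite alphabets. The upper bound of Saeedi Bidokhti, Kramer, and Shamai is shown to exceed the capacity by a factor of at most $\gamma_M=\lfloor (M+2)^2/4\rfloor/(M+1)$. Deterministic MACs with large alphabets approach this factor for every $M\ge2$. In the worst case the bound is therefore no better than the cut-set bound. The worst-case factor remains at least $\gamma_M/2$ if the auxiliary variable in the bound may also observe the MAC inputs. Measured in fronthaul instead of rate, the worst-case factor of the original bound is exactly $(M+1)/2$. The examples come from a new converse: every symmetric MAC can be padded with consistency checks that do not lower the upper bound, but that make nested superposition coding optimal to within $5M^2$ bits.
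\end{abstract}

\section{Introduction}
In the downlink of a Cloud Radio Access Network (C-RAN), a central encoder drives several relays through links of limited capacity. With one receiver, the system is a diamond network whose second hop is a multiple access channel (MAC) \cite{TK07}. Dependent MAC inputs can raise the rate, but creating the dependence consumes fronthaul. The cut-set bound does not fully account for this cost. Kang, Liu, and Chong \cite{KLC15} accounted for it in the two-relay Gaussian network by means of Ozarow's auxiliary random variable \cite{Oz80}. Saeedi Bidokhti and Kramer \cite{SK16} extended the method to discrete MACs and found the capacity for the binary adder MAC. Saeedi Bidokhti, Kramer, and Shamai \cite{SKS17} extended it to $M$ relays, and showed that it meets Marton's coding for symmetric Gaussian MACs over a range of link capacities. The method has since been applied to conferencing relays \cite{DSS22} and to MIMO channels with helpers \cite{PH26}, and it is an instance of the auxiliary receiver approach \cite{GN22,GK20}. For Gaussian C-RANs, even the cut-set bound is within an additive gap of the capacity that depends only on the size of the network \cite{GHK21}. We are not aware of an earlier estimate of how loose the bound of \cite{SKS17} can be for discrete MACs.

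We determine its worst case over all symmetric networks with finite alphabets. The supremum of the ratio between the bound and the capacity is
\begin{align}
\gamma_M=\frac{\lfloor (M+2)^2/4\rfloor}{M+1}\ \ge\ \frac{M+3}{4}.\label{eq:gamma}
\end{align}
For example, $\gamma_2=4/3$ and $\gamma_3=3/2$. The cut-set bound has the same supremum. Thus a new converse can improve on \cite{SKS17} by a factor of about $M/4$, and no converse can improve on it by more. If the auxiliary variable may be any memoryless observation of the MAC inputs and output, the supremum is still at least $\gamma_M/2$. We also show that the lower bound of \cite{SKS17}, even with a common superposition layer, can miss the capacity by a factor approaching $M-1$.

The main step applies to every symmetric finite-alphabet MAC. We attach pads to the inputs and let the channel check them pairwise. For suitably distributed pads, no term in the upper bound changes. However, we prove that relays can pass the checks only if their knowledge of each other's symbols is essentially nested. This gives the capacity of the padded network to within $5M^2$ bits at all link capacities. The padded alphabets are very large, and we make no claim about the Gaussian MAC.

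Several ingredients are borrowed. Each check is a group-valued version of the Popescu--Rohrlich box \cite{PR94}. Channels that test the winning condition of a nonlocal game appear in \cite{QS17,LALS20}. Our converse uses conditionally independent copies, as do the non-Shannon inequalities of Zhang and Yeung \cite{ZY98}, and it iterates them to make an error term small, as does Mat\'u\v{s} \cite{Ma07}.

Section~\ref{sec:prel} states the model and the known bounds. Section~\ref{sec:lb} compares nested superposition coding with the cut-set bound. Section~\ref{sec:ub} constructs the padded networks and bounds their capacity. Section~\ref{sec:rs} applies these results to a MAC built from a Reed--Solomon code and derives the worst-case factors.

\section{Preliminaries and Problem Setup}
\label{sec:prel}
\subsection{Notation}
All random variables have finite alphabets, and logarithms are to base $2$. We write $x^+=\max(x,0)$, $[j]=\{1,\ldots,j\}$, and $\M=[M]$, where $M\ge2$. The tuple $(X_m)_{m\in\S}$ is $X_\S$, and $X^n$ is a string of length $n$. We set $\eta=\log(M!+1)$, so that $1\le\eta\le M^2$. As in \cite{SKS17}, let
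\begin{align}
I(X_\S|U)=\sum_{m\in\S}H(X_m|U)-H(X_\S|U)\ \ge0,
\end{align}
and write $I(X_\S)$ when $U$ is constant. Expanding the entropies gives
\begin{align}
\sum_{m\in\S}I(X_m;U)-I(X_\S;U)&=I(X_\S)-I(X_\S|U)\nonumber\\&\le I(X_\S).\label{eq:tc}
\end{align}

\subsection{Model}
A uniform message $W$ of $nR$ bits is mapped to $M$ descriptions, each of entropy at most $nC$. Relay $m$ computes $X_m^n$ from description $m$. The receiver estimates $W$ from the output $Y^n$ of a memoryless MAC $\N$ with law $p(y|x_\M)$. The capacity $C^{(M)}(\N,C)$ is the supremum of the rates at which the error probability can be made to vanish. We omit the arguments $\N$ and $C$ when they are clear.

\begin{definition}
The network is symmetric if all inputs have the same alphabet and $p(y|x_\M)$ is unchanged by permutations of the inputs.
\end{definition}
All networks in this paper are symmetric.

\subsection{Known Bounds}
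The cut-set bound is
\begin{align}
\Rcs=\max_{p(x_\M)}\min_{\S\subseteq\M}\ |\S|C+I(X_\M;Y|X_\S).
\end{align}
For a joint pmf $p(x_\M)p(q|x_\M)p(y|x_\M)p(u|x_\M,y)$, define
\begin{align}
G&=MC+I(X_\M;U|Q)-\sum_{m=1}^M I(X_m;U|Q)\label{eq:G}\\
F_\S&=|\S|C+I(X_\M;UY|X_\S Q).\label{eq:F}
\end{align}
Theorem 2 of \cite{SKS17} states that the capacity is at most
\begin{align}
\Rup=\sup_{p(x_\M)}\inf_{p(u|y)}\sup_{p(q|x_\M)}\min\Big\{G,\min_{\S\subseteq\M}F_\S\Big\}.\label{eq:up}
\end{align}
Here $U$ is a degraded version of $Y$, so it may be dropped from \eqref{eq:F}. For $M=2$, this is \cite[Theorem 3]{SK16}.

Let $\Raux$ be \eqref{eq:up} with the infimum extended to all channels $p(u|x_\M,y)$. Such channels are considered in \cite{SK16} before the restriction to $p(u|y)$ is made. We have
\begin{align}
C^{(M)}\le\Raux\le\Rup\le\Rcs.\label{eq:chain}
\end{align}
The first inequality follows by the argument of \cite{SKS17}. Up to $o(n)$, Fano's inequality gives $nR\le nMC-I(X_\M^n)$ and $nR\le n|\S|C+I(X_\M^n;U^nY^n|X_\S^n)$. One applies \eqref{eq:tc} with $U^n$ to the first bound, and expands both bounds with $Q=(i,U^{i-1})$ for a uniform time $i$.

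Theorem 1 of \cite{SKS17} achieves $R$ if $R\le MC-I(X_\M)$ and $R\le I(X_\M;Y)$ for a symmetric input pmf. Every such rate satisfies
\begin{align}
MR\le MC+(M-1)I(X_\M;Y|Q)-I(X_\M|Q)\label{eq:marton}
\end{align}
with $Q$ constant. With a common superposition layer $Q$, inequality \eqref{eq:marton} is one of the constraints in \cite[Theorem 1]{SK16} for $M=2$, and in \cite[Corollary 1]{DSS22} for $M=3$ without conferencing.

\section{A Lower Bound}
\label{sec:lb}
We use superposition coding for a MAC with nested message sets \cite{SW73,Pr84}. Define
\begin{align}
\Rn(\N,C)=\sup I(X_\M;Y|Q)\label{eq:nest}
\end{align}
where the supremum is over all $p(q,x_\M)$ with
\begin{align}
\sum_{j=1}^M I(X_{[j]};Y|Q)\le MC.\label{eq:budget}
\end{align}

\subsubsection{Codebook construction}
Fix a time-sharing sequence $q^n$ and split the message into $w_1,\ldots,w_M$. Draw the codewords $x_j^n(w_1,\ldots,w_j)$ symbol by symbol from $p(x_j|x_{[j-1]},q)$.

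\subsubsection{Encoding}
The relay in position $j$ receives $w_1,\ldots,w_j$ and sends its codeword. The relays rotate through the $M$ positions over $M$ blocks.

\subsubsection{Decoding}
The receiver decodes $w_1,\ldots,w_M$ in this order. This is reliable if the rate of $w_j$ is zero or below $I(X_j;Y|X_{[j-1]}Q)$.

Position $j$ needs a link rate of at most $I(X_{[j]};Y|Q)$. By \eqref{eq:budget}, the rotation keeps every link within its capacity. Hence $\Rn$ is achievable. To compare it with the cut-set bound, let
\begin{align}
\Psi(r;R,C)=\sum_{j=1}^M\big(r-(R-jC)^+\big)^+.
\end{align}
The following result is proved in Appendix~\ref{ap:lb}.

\begin{theorem}
\label{thm:lb}
Suppose that $0\le r\le R\le\Rcs(C)$. Then $\Rn(C')\ge r$ whenever
\begin{align}
MC'\ge\Psi(r;R,C).\label{eq:tradeoff}
\end{align}
In particular, every symmetric network satisfies
\begin{align}
\Rn(C)&\ge\Rcs(C)/\gamma_M\label{eq:rate}\\
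\Rn\big(\tfrac{M+1}{2}C\big)&\ge\Rcs(C).\label{eq:front}
\end{align}
\end{theorem}

\begin{remark}
The term $j=M$ in \eqref{eq:budget} gives $\Rn(C)\le MC$. Time-sharing with constant inputs gives $\Rn(C)\ge\frac{C}{C+\delta}\Rn(C+\delta)$ for $\delta>0$. Together these imply
\begin{align}
\Rn(C+\delta)\le\Rn(C)+M\delta.\label{eq:lip}
\end{align}
\end{remark}

\section{An Upper Bound}
\label{sec:ub}
Let $\N$ be a symmetric MAC with input alphabet $\mathcal B$ and output alphabet $\mathcal Y$. We construct a \emph{padded} MAC $\N^*$. Set
\begin{align}
D=M(M-1),\quad \ell=\big\lceil M(M\log|\mathcal Y|+3D)\big\rceil.\label{eq:ell}
\end{align}

\subsubsection{Check graphs}
Given a finite set $\mathcal L$, choose a finite group $\Gamma$ with elements $g(\lambda,\lambda')$, $\lambda,\lambda'\in\mathcal L$, such that no nonempty reduced word of length at most $2\ell$ in these letters and their inverses equals the identity. Such groups exist by a standard argument. Right multiplication by a letter is a partial injection on the set of reduced words of length at most $2\ell$. Extend each of these injections to a permutation. A reduced word $w$ of length at most $2\ell$ then moves the empty word to $w$.

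The \emph{check graph} of $\mathcal L$ is bipartite, with a copy of $\mathcal L\times\Gamma$ on each side. The left vertex $(\lambda,d)$ is joined to the right vertices $(\lambda',d\,g(\lambda,\lambda'))$, $\lambda'\in\mathcal L$. Different edges at a vertex carry different letters, so a cycle spells a reduced word equal to the identity. Hence the graph has no cycle of length at most $2\ell$.

\subsubsection{Inputs}
Let $\mathcal L_0=\M\times\mathcal B$. We call the two components the \emph{role} and the \emph{base symbol}. For $j=1,\ldots,D$, let $\Gamma_j$, $g_j$, and $\mathcal G_j$ be the group, the letters, and the check graph of $\mathcal L_{j-1}$, and set
\begin{align}
\mathcal L_j=\mathcal L_{j-1}\times\Gamma_j^{M-1}.
\end{align}
The $M-1$ new components are the level-$j$ \emph{pads}. One is addressed to each of the other roles. The input $X_m$ lies in $\mathcal L_D$. Its prefix in $\mathcal L_j$ is the \emph{label} $L_m^{(j)}$, and its base symbol is $B_m$.

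\subsubsection{Checks}
Suppose the $M$ roles are distinct. Let $P^{(j)}_{m,m'}$ be the level-$j$ pad that relay $m$ addresses to the role of relay $m'$. Whenever $m$ has a smaller role than $m'$, the level-$j$ check for this pair is
\begin{align}
P^{(j)}_{m',m}=P^{(j)}_{m,m'}\;g_j\big(L_m^{(j-1)},L_{m'}^{(j-1)}\big).\label{eq:check}
\end{align}
In other words, the vertices
\begin{align}
\big(L_m^{(j-1)},P^{(j)}_{m,m'}\big)\quad\text{and}\quad\big(L_{m'}^{(j-1)},P^{(j)}_{m',m}\big)\label{eq:vertices}
\end{align}
must be adjacent in $\mathcal G_j$. The input tuple is \emph{accepted} if the roles are distinct and all checks hold.

\subsubsection{Output}
If the tuple is accepted, $Y$ is the output of $\N$ with input $B_\M$. Otherwise $Y$ is a new symbol $\perp$.

The MAC $\N^*$ is symmetric, and it is deterministic if $\N$ is.

\begin{theorem}
\label{thm:pad}
For every symmetric finite-alphabet MAC $\N$ and every $C\ge0$, we have
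\begin{align}
\Rup(\N^*,C)\ge\Rup(\N,C)\label{eq:blind}
\end{align}
whereas
\begin{align}
0\le C^{(M)}(\N^*,C)-\Rn(\N,C)\le5M^2.\label{eq:cap}
\end{align}
\end{theorem}

The proof uses two lemmas. Given $B_\M$, the \emph{uniform padding} gives role $m$ to relay $m$ and draws the pads uniformly among all accepted choices.

\begin{lemma}
\label{lem:keys}
For each pair of relays and each level, designate either of the two pads as the key. Under the uniform padding, the keys are uniform, mutually independent, and independent of $B_\M$. If every pair that meets $\S$ has its keys at relays in $\S$, then $X_\S$ is in one-to-one correspondence with $B_\S$ and the keys of these pairs. In particular, $X_\S-B_\S-B_\M$ is a Markov chain for every $\S$.
\end{lemma}
\begin{proof}
Given the labels of level $j-1$, either pad in \eqref{eq:check} determines the other. By induction on $j$, for each $b_\M$ every choice of keys extends to exactly one accepted tuple. This proves the first claim. The same induction inside $\S$ proves the second, because a pad of $X_\S$ that is not a key belongs to a pair contained in $\S$.
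\end{proof}

The next lemma is the core of the converse. Suppose two terminals produce adjacent vertices of a graph without short cycles in each of $n$ coordinates. Then the coordinates can be divided between the terminals so that, on its own share, each terminal almost knows the other's vertices.

\begin{lemma}
\label{lem:orient}
Let $\mathcal G$ be a bipartite graph with no cycle of length at most $2\ell$. Let $(V,V')$ have any joint pmf. Suppose that $A^n$ is a function of $V$, that $A'^n$ is a function of $V'$, and that $A_i$ and $A_i'$ are adjacent in $\mathcal G$ for all $i$ with probability one. Then there is a random set $\T\subseteq[n]$, jointly distributed with $(V,V')$, such that
\begin{align}
H(A'_\T|V,\T)+H(A_{[n]\setminus\T}|V',\T)\le\frac{H(V)}{\ell}+2n.\label{eq:orient}
\end{align}
\end{lemma}
\begin{proof}
Let $Z_0$ have the law of $V$. Generate a Markov chain $Z_0,\ldots,Z_\ell$ by applying $p_{V'|V}$ and $p_{V|V'}$ alternately. The Markov property gives
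\begin{align}
I(Z_0;Z_j|Z_{j+1})=I(Z_0;Z_j)-I(Z_0;Z_{j+1}).
\end{align}
These terms sum to at most $H(V)$ over $j=0,\ldots,\ell-1$. Fix a $j$ whose term is at most $H(V)/\ell$. In one of the two orders, the pair $Z_j,Z_{j+1}$ has the law of $(V,V')$, and we identify it with $(V,V')$. Since $I(Z_0;Z_{j+1}|Z_j)=0$, we obtain
\begin{align}
I(Z_0;V'|V)+I(Z_0;V|V')\le H(V)/\ell.\label{eq:double}
\end{align}

In coordinate $i$, the chain traces a walk in $\mathcal G$ that starts at a vertex $O_i$ determined by $Z_0$. Both $A_i$ and $A_i'$ are within distance $\ell$ of $O_i$. Their distances from $O_i$ differ by one because $\mathcal G$ is bipartite. Let $\T$ be the set of $i$ for which $A_i$ is the farther one.

A vertex at distance $d$ from $O_i$, $1\le d\le\ell$, has only one neighbor at distance $d-1$, since two would create a cycle of length at most $2d$. Hence $A'_\T$ is a function of $(V,\T,Z_0)$, and
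\begin{align}
H(A'_\T|V,\T)&=I(A'_\T;Z_0|V,\T)\nonumber\\
&\le I(V',\T;Z_0|V)\nonumber\\
&\le I(V';Z_0|V)+n.
\end{align}
In the same way, $H(A_{[n]\setminus\T}|V',\T)\le I(V;Z_0|V')+n$. Now apply \eqref{eq:double}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pad}]
Extend any $p(b_\M)$ by the uniform padding. The symbol $\perp$ then never occurs. For any $p(u|y)$ and $p(q|b_\M)$, Lemma~\ref{lem:keys} gives the Markov chain $X_\S-B_\S-(B_\M,Q,Y,U)$. So $G$ and all $F_\S$ have the same values for $\N^*$ as for $\N$. This proves \eqref{eq:blind}.

Next, give role $m$ to relay $m$, and let every pad addressed to a larger role be the identity. By \eqref{eq:check}, $X_{[j]}$ and $B_{[j]}$ then determine each other for every $j$. Hence $\Rn(\N^*,C)\ge\Rn(\N,C)$, which gives the left inequality in \eqref{eq:cap}.

The right inequality is proved in Appendix~\ref{ap:pad}. There we record, for each time, the set of relays whose labels a given relay knows. If two such sets are not nested, Lemma~\ref{lem:orient} enlarges one of them. This costs a few bits and one level of pads. After $D$ rounds all sets are nested, and the code can be compared with \eqref{eq:nest}.
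\end{proof}

\begin{remark}
The uniform padding preserves all the numbers $I(X_\S;Y|Q)$, $\S\subseteq\M$. Consider any function of $C$ and these numbers that is an achievable rate for all symmetric networks and all $p(q,x_\M)$. By \eqref{eq:cap}, it never exceeds $\Rn+5M^2$. A better lower bound must therefore involve other quantities, such as the term $I(X_\M)$ in Marton's coding.
\end{remark}

\section{The Symmetric Reed--Solomon C-RAN}
\label{sec:rs}
Fix $k\in\M$, a prime $\nu\ge M$, and $0<\epsilon\le1$, and put
\begin{align}
c=\epsilon\log\nu.
\end{align}
The MAC $\N_{k,\nu,\epsilon}$ has input alphabet $\M\times\mathbb F_\nu$. We regard each input as a point in $\mathbb F_\nu^2$. An input tuple is \emph{consistent} if its $M$ points are distinct and lie on the graph of a polynomial $f$ of degree less than $k$. For a consistent tuple, the output is $f$ with probability $\epsilon$. In all other cases the output is an erasure. The MAC is symmetric, and it is deterministic for $\epsilon=1$.

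The relays can use a common linear code, as in \cite{KM79,HC13}. Take a linear code of length $n$ and dimension $n'$ over $\mathbb F_\nu$ that is reliable at erasure probability $1-\epsilon$, with $n'/n$ slightly below $\epsilon$. The message consists of vectors $w_0,\ldots,w_{k-1}\in\mathbb F_\nu^{n'}$. Relay $m$ receives $\sum_jm^jw_j$, encodes it, and sends each code symbol with first coordinate $m$. The coefficients of $f$ then form the codewords of $w_0,\ldots,w_{k-1}$. Therefore
\begin{align}
C^{(M)}(\N_{k,\nu,\epsilon},c)\ge kc.\label{eq:rsach}
\end{align}

The indicator of consistency has at most one bit of entropy. Given consistency and $X_\S$, at most $\nu^{(k-|\S|)^+}$ polynomials remain. Hence every $p(q,x_\M)$ satisfies
\begin{align}
I(X_\M;Y|X_\S Q)\le1+(k-|\S|)^+c.\label{eq:profile}
\end{align}
It follows that $I(X_{[j]};Y|Q)\ge\big(I(X_\M;Y|Q)-1-(k-j)^+c\big)^+$. Inserting this in \eqref{eq:budget} gives
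\begin{align}
\Psi\big(\Rn(\N_{k,\nu,\epsilon},C')-1;\,kc,c\big)\le MC'.\label{eq:rsnest}
\end{align}

We can now show that Theorem~\ref{thm:lb} is sharp, even when $\Rcs$ is replaced by $\Rup$ and $\Rn$ by the capacity. In the rest of this section, suprema are over all symmetric finite-alphabet networks with $M$ relays and positive capacity.

\begin{theorem}
\label{thm:tight}
The deterministic MAC $\N^*_{k,\nu,1}$ satisfies $\Rup(c)\ge kc$. With links of capacity $C'$, a rate $r$ is achievable on it only if
\begin{align}
MC'\ge\Psi(r-5M^2-1;\,kc,c).\label{eq:need}
\end{align}
Consequently, for every $M\ge2$,
\begin{align}
\sup\frac{\Rup}{C^{(M)}}=\sup\frac{\Rcs}{C^{(M)}}=\gamma_M.\label{eq:main}
\end{align}
Moreover, $\beta=(M+1)/2$ is the smallest factor such that $C^{(M)}(\beta C)\ge\Rup(C)$ holds for all symmetric networks and all $C$.
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:blind}, \eqref{eq:chain}, and \eqref{eq:rsach}. Inequality \eqref{eq:need} follows from \eqref{eq:cap} and \eqref{eq:rsnest}, because $\Psi$ is non-decreasing in its first argument.

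Choose $k=\lfloor M/2\rfloor+1$, so that $k(M-k+2)=(M+1)\gamma_M$. Keeping the terms $j\ge k-1$ of $\Psi$ gives
\begin{align}
\Psi(r;kc,c)\ge(M-k+2)r-c.\label{eq:psilow}
\end{align}
With $C'=c$, inequality \eqref{eq:need} now yields
\begin{align}
C^{(M)}(\N^*_{k,\nu,1},c)\le\frac{kc}{\gamma_M}+5M^2+1.\label{eq:small}
\end{align}
Letting $\nu\to\infty$ shows that both suprema in \eqref{eq:main} are at least $\gamma_M$. They are at most $\gamma_M$ by \eqref{eq:rate}.

Finally, choose $k=M$. Then $\Psi(r;Mc,c)\ge Mr-\binom M2c$, and \eqref{eq:need} gives
\begin{align}
C^{(M)}(\N^*_{M,\nu,1},\beta c)\le\Big(\beta+\frac{M-1}{2}\Big)c+5M^2+1.
\end{align}
If $\beta<(M+1)/2$, this is below $Mc$ for large $\nu$. The factor $(M+1)/2$ suffices by \eqref{eq:front}.
\end{proof}

\begin{remark}
The bound of \cite[Theorem 3]{SK16} is tight for the binary adder MAC. For $M=2$, Theorem~\ref{thm:tight} shows that on other deterministic MACs it is loose by a factor approaching $4/3$.
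\end{remark}

A degraded version of $Y$ cannot see the pads, so one might hope to close the gap by letting $U$ observe the inputs. In the worst case this gains at most a factor of two. The proof is in Appendix~\ref{ap:aux}.

\begin{theorem}
\label{thm:aux}
If $k\le2M/3$, then $\Raux(\N^*_{k,\nu,1},c)\ge kc/2$. Consequently, for every $M\ge2$,
\begin{align}
\frac{\gamma_M}{2}\le\sup\frac{\Raux}{C^{(M)}}\le\gamma_M.\label{eq:auxratio}
\end{align}
\end{theorem}

We next turn to the lower bounds. Without pads, the capacity lies at the other end of the interval in Theorem~\ref{thm:lb}.

\begin{theorem}
\label{thm:marton}
Let $M\ge3$, $k\le M-1$, $\epsilon\le M^{-2}$, and $C=c$. On $\N_{k,\nu,\epsilon}$ we have $kc\le C^{(M)}\le\Rcs\le kc+1$, whereas every $R$ that satisfies \eqref{eq:marton} for some $p(q,x_\M)$ is at most $c+\eta$.
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:rsach} and \eqref{eq:profile}. For the second, let $\Pi$ be the list of first coordinates if the inputs are consistent, and a fixed symbol otherwise. Then $H(\Pi)\le\eta$. Set $f=0$ for inconsistent inputs, and let $h=H(f|Q\Pi)$. We have
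\begin{align}
I(X_\M;Y|Q)\le\eta+\epsilon h.
\end{align}
Any $k$ inputs of a consistent tuple determine the tuple. Given consistency, the $M$ marginal entropies therefore sum to at least $M/k$ times the joint entropy. Hence
\begin{align}
I(X_\M|Q)\ge I(X_\M|Q\Pi)-\eta\ge\Big(\frac Mk-1\Big)h-\eta.
\end{align}
Since $(M-1)\epsilon\le1/(M-1)\le M/k-1$, inequality \eqref{eq:marton} gives $MR\le Mc+M\eta$.
\end{proof}

\begin{remark}
Fix $\epsilon=M^{-2}$ and let $\nu\to\infty$. For $k=M-1$, Marton's coding with a common layer loses a factor approaching $M-1$. It never loses more than a factor $M$, because the common layer alone achieves $\min\{C,\max I(X_\M;Y)\}\ge\Rcs/M$. For $k=\lfloor M/2\rfloor+1$, inequalities \eqref{eq:rsnest} and \eqref{eq:psilow} show that the better of this scheme and nested coding achieves at most $kc/\gamma_M+\eta$.
\end{remark}

The constant $\gamma_M$ also has an operational meaning. Suppose the relays share a \emph{non-signaling} resource: their inputs $X^n_\M$ are drawn jointly given the descriptions, but the law of $X_\S^n$ depends only on the descriptions of $\S$, for every $\S$. Let $C^{(M)}_{\mathrm{ns}}$ be the resulting capacity.

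\begin{corollary}
For every $M\ge2$, $\sup C^{(M)}_{\mathrm{ns}}/C^{(M)}=\gamma_M$.
\end{corollary}
\begin{proof}
The non-signaling condition gives $I(W;X_\S^n)\le n|\S|C$. Hence $I(W;Y^n)\le n|\S|C+I(X_\M^n;Y^n|X_\S^n)$, and so $C^{(M)}_{\mathrm{ns}}\le\Rcs\le\gamma_MC^{(M)}$. By Lemma~\ref{lem:keys}, the uniform padding is non-signaling. With it, any code for $\N$ can be used on $\N^*$. Now compare \eqref{eq:rsach} with \eqref{eq:small}.
\end{proof}

For comparison, Yao and Jafar \cite{YJ26} show that the largest multiplicative gain from non-signaling assistance on a $K$-user MAC with independent messages is $K$.

\section{Concluding Remarks}
For symmetric single receiver C-RANs with finite alphabets, we found the exact worst case of the upper bound in \cite{SKS17}. It is a factor $\gamma_M$ in rate and a factor $(M+1)/2$ in fronthaul. The bound is loose because non-signaling pads change none of its terms, while separate relays can produce such pads only through nested knowledge. Our examples use alphabets whose size is an iterated exponential. The worst case for small alphabets remains open, as does the exact value of the supremum in \eqref{eq:auxratio}.

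\appendices
\section{Proof of Theorem \ref{thm:lb}}
\label{ap:lb}
Take a pmf that attains $\Rcs(C)$, and let $\phi_j=I(X_\M;Y|X_{[j]})$ for $j=0,\ldots,M$. This sequence is non-increasing, and
\begin{align}
\phi_M=0,\qquad \phi_j\ge(R-jC)^+.
\end{align}
Choose $a\in\{0,\ldots,M-1\}$ with $\phi_a\ge r\ge\phi_{a+1}$. Let $Q$ consist of an independent coin together with $X_{[a]}$ or $X_{[a+1]}$, as selected by the coin. Choose the bias so that $I(X_\M;Y|Q)=r$. Then $I(X_{[j]};Y|Q)$ is $0$ for $j\le a$ and $r-\phi_j$ for $j>a$. Thus
\begin{align}
\sum_{j=1}^MI(X_{[j]};Y|Q)=\sum_{j=1}^M(r-\phi_j)^+\le\Psi(r;R,C)
\end{align}
which proves the first claim. Inequality \eqref{eq:front} follows from $\Psi(R;R,C)\le\sum_{j=1}^MjC$.

For \eqref{eq:rate}, we show that $\Psi(R/\gamma_M;R,C)\le MC$ for $0\le R\le MC$. By homogeneity we may take $C=1$. The terms of $\Psi$ are non-decreasing in $j$, so the positive terms are the last $t$, for some $0\le t\le M$. It suffices to show, for every such $t$, that
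\begin{align}
tR\le\gamma_M\Big(M+\sum_{j=M-t+1}^M(R-j)^+\Big).\label{eq:suff}
\end{align}
Both sides are affine in $R$ between consecutive integers, so we may assume that $R$ is an integer. Put $s=R+t-M$. Then $tR\le\lfloor(M+s)^2/4\rfloor$. The sum in \eqref{eq:suff} is $0$ if $s\le1$, and it is $\binom s2$ otherwise. There are three cases:
\begin{itemize}
\item If $s\le1$, then $tR\le(M+1)^2/4\le M(M+3)/4\le\gamma_MM$.
\item If $s=2$, then \eqref{eq:suff} holds by the definition of $\gamma_M$.
\item If $s\ge3$, then $2s\le3+\binom s2$ and $s^2\le3\binom s2$. Hence $(M+s)^2\le(M+3)\big(M+\binom s2\big)$, and \eqref{eq:suff} follows from \eqref{eq:gamma}.
\end{itemize}

\section{The Converse in Theorem \ref{thm:pad}}
\label{ap:pad}
If $C\ge\log|\mathcal Y|$, constraint \eqref{eq:budget} always holds, and $\Rn(\N,C)$ is the full-cooperation capacity of $\N$. The full-cooperation capacity of $\N^*$ exceeds this by at most the one bit that indicates acceptance. So assume $C<\log|\mathcal Y|$, and fix a code of length $n$ for $\N^*$. Call time $i$ accepted if $X_{\M,i}$ is accepted.

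\subsection{Nesting the Knowledge of the Relays}
For $\tau=0,\ldots,D$ we construct side information $J$, descriptions $V_1,\ldots,V_M$, and sets $\K_{m,i}\subseteq\M$ for the accepted times $i$. They are generated from $X_\M^n$ independently of the channel noise, and they have the following properties.
\begin{enumerate}
\item[(i)] $J$ determines the accepted times, the roles at these times, and the sets $\K_{m,i}$. Moreover, $m\in\K_{m,i}$ and $H(J)\le n(\eta+\tau)$.
\item[(ii)] $(V_m,J)$ determines the label $L^{(D-\tau)}_{b,i}$ for every accepted time $i$ and every $b\in\K_{m,i}$.
\item[(iii)] $\Phi:=\sum_mH(V_m|J)\le n(MC+3\tau)$.
\item[(iv)] At each accepted time, either the sets $\K_{1,i},\ldots,\K_{M,i}$ are totally ordered by inclusion, or $\sum_m|\K_{m,i}|\ge M+\tau$.
\end{enumerate}
For $\tau=0$, let $J$ list the accepted times and their roles, and take $V_m=X_m^n$ and $\K_{m,i}=\{m\}$.

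Suppose the properties hold for some $\tau<D$. Put $j=D-\tau$, and condition on a value of $J$. At each accepted time whose sets are not totally ordered, choose relays $m<m'$ and
\begin{align}
b\in\K_{m,i}\setminus\K_{m',i},\qquad b'\in\K_{m',i}\setminus\K_{m,i}.
\end{align}
Assign this time to the pair $(m,m')$. Since $b\ne b'$ and the time is accepted, the level-$j$ check between $b$ and $b'$ holds. Let $A_i$ and $A_i'$ be the vertices \eqref{eq:vertices} of $b$ and $b'$ in this check. They are adjacent in $\mathcal G_j$. By (i) and (ii), $A_i$ is a function of $V_m$ and $A'_i$ is a function of $V_{m'}$.

For each pair $(m,m')$, apply Lemma~\ref{lem:orient} to the conditional law of $(V_m,V_{m'})$ and to the times assigned to the pair. Draw the resulting sets $\T_{m,m'}$ from their conditional laws given $(V_m,V_{m'})$, using independent randomness. At each time $i$ assigned to $(m,m')$, proceed as follows:
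\begin{itemize}
\item If $i\in\T_{m,m'}$, append $A'_i$ to $V_m$ and add $b'$ to $\K_{m,i}$.
\item Otherwise, append $A_i$ to $V_{m'}$ and add $b$ to $\K_{m',i}$.
\end{itemize}
Finally, append all sets $\T_{m,m'}$ to $J$.

Each time is assigned to at most one pair. So $H(J)$ grows by at most $n$, and (i) is preserved. An appended vertex contains the level-$(j-1)$ label of its relay, and a level-$j$ label contains the level-$(j-1)$ label. This gives (ii). At each assigned time one set gains an element, and at the other times nothing changes. This gives (iv).

For (iii), use the chain rule and the fact that conditioning does not increase entropy. They show that $\Phi$ grows by at most the sum over all pairs of the left side of \eqref{eq:orient}, averaged over the old $J$. In terms of the old variables, the growth is thus at most
\begin{align}
\sum_{m<m'}\frac{H(V_m|J)}{\ell}+2n\le\frac{M\Phi}{\ell}+2n\le3n
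\end{align}
where the last step uses (iii) and \eqref{eq:ell}. This completes the induction.

For $\tau=D$, the second alternative in (iv) reads $\sum_m|\K_{m,i}|\ge M^2$, and then every set equals $\M$. Hence the sets are totally ordered at all accepted times.

\subsection{Single-Letterization}
Take the variables for $\tau=D$. At accepted times let $\tilde B_{\M,i}=B_{\M,i}$. At the other times let $\tilde B_{\M,i}$ be a fixed tuple, and put $\K_{m,i}=\M$. By (ii), $(V_m,J)$ determines $\tilde B_{\K_{m,i},i}$ for every $i$.

Let $\tilde Y^n$ be the output of $\N$ with input $\tilde B_\M^n$, coupled so that $\tilde Y_i=Y_i$ at accepted times. Then $Y^n$ is a function of $(J,\tilde Y^n)$, and memorylessness gives
\begin{align}
I(W;Y^n)&\le H(J)+I(X_\M^n;\tilde Y^n|J)\nonumber\\
&\le n(\eta+D)+\sum_{i=1}^nI(\tilde B_{\M,i};\tilde Y_i|J\tilde Y^{i-1}).\label{eq:sl1}
\end{align}
On the other hand, (iii) gives
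\begin{align}
n(MC+3D)&\ge\sum_{m=1}^MI(V_m;\tilde Y^n|J)\nonumber\\
&\ge\sum_{i=1}^n\sum_{m=1}^MI(\tilde B_{\K_{m,i},i};\tilde Y_i|J\tilde Y^{i-1}).\label{eq:sl2}
\end{align}

Let $i$ be uniform on $[n]$ and independent of everything else, and put $Q=(i,J,\tilde Y^{i-1})$. As a function of $(i,J)$, order the relays as $m_1,\ldots,m_M$ so that $\K_{m_1,i}\subseteq\cdots\subseteq\K_{m_M,i}$. Every relay belongs to its own set, so $\K_{m_j,i}\supseteq\{m_1,\ldots,m_j\}$. Define $\hat B_j=\tilde B_{m_j,i}$ and $\hat Y=\tilde Y_i$. Since $\N$ is symmetric, the law of $\hat Y$ given $(Q,\hat B_\M)$ is that of $\N$ with input $\hat B_\M$. By \eqref{eq:sl2},
\begin{align}
\sum_{j=1}^MI(\hat B_{[j]};\hat Y|Q)\le MC+3D.
\end{align}
Hence $I(\hat B_\M;\hat Y|Q)\le\Rn(\N,C+3D/M)$. Combining this with \eqref{eq:sl1} and \eqref{eq:lip}, we obtain
\begin{align}
\frac1nI(W;Y^n)\le\Rn(\N,C)+\eta+4D.
\end{align}
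Since $\eta+4D\le5M^2$, Fano's inequality completes the proof.

\section{Proof of Theorem \ref{thm:aux}}
\label{ap:aux}
We measure information in units of $\log\nu$, so that $C=c=1$. Let $f$ be a uniform polynomial of degree less than $k$, let $B_m=(m,f(m))$, and let $X_\M$ be the uniform padding. Then $Y$ and $B_\M$ determine each other. Fix any auxiliary channel $p(u|x_\M,y)$.

\subsection{The Information in the Pads}
Fix $\A\subseteq\M$ with $|\A|<k$. For pairs that meet $\A$, designate the keys at relays in $\A$. Order the remaining pairs $e$ arbitrarily, and let $\Xi_e^{(j)}$ be their keys. By Lemma~\ref{lem:keys}, these keys are uniform and independent given $(X_\A,B_\M)$. Put $Z_j=(X_\A,L_\M^{(j)})$. This variable is equivalent to $X_\A$, $B_\M$, and the keys of levels up to $j$. Define
\begin{align}
z_e=\sum_{j=1}^DI\big(\Xi_e^{(j)};U\,\big|\,Z_{j-1},(\Xi^{(j)}_{e'})_{e'<e}\big).
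\end{align}
By the chain rule, $z:=\sum_ez_e=I(X_\M;U|X_\A B_\M)$. We claim that
\begin{align}
I(X_\S;U|X_\A)\le I(B_\S;U|X_\A)+\sum_{e:\,e\cap\S\ne\varnothing}z_e\label{eq:padinfo}
\end{align}
for every $\S$. We may assume $\S\cap\A=\varnothing$.

Given $Z_{j-1}$, select one level-$j$ pad at a relay in $\S$ from each pair $e$ that meets $\S$. These pads are uniform and independent. Together with $(X_\A,L_\S^{(j-1)})$, they determine $L_\S^{(j)}$ through \eqref{eq:check}. So $L_\S^{(j)}$ is independent of $Z_{j-1}$ given $(X_\A,L_\S^{(j-1)})$, and
\begin{align}
&I\big(L_\S^{(j)};U\big|X_\A L_\S^{(j-1)}\big)\le I\big(L_\S^{(j)};U\big|Z_{j-1}\big)\nonumber\\
&\quad=I\big((\Xi_e^{(j)})_{e\cap\S\ne\varnothing};U\big|Z_{j-1}\big)\nonumber\\
&\quad\stackrel{(a)}{\le}\sum_{e:\,e\cap\S\ne\varnothing}I\big(\Xi_e^{(j)};U\big|Z_{j-1},(\Xi^{(j)}_{e'})_{e'<e}\big)
\end{align}
where $(a)$ holds because conditioning on further independent keys does not decrease the information between a key and $U$. Summing over $j$ proves \eqref{eq:padinfo}. Since $Y$ is a function of $Z_0$, inequality \eqref{eq:padinfo} also holds with $UY$ in place of $U$ and the same numbers $z_e$.

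Given $X_\A$, the tuple $B_\M$ has entropy $k-|\A|$, and each $B_m$ with $m\notin\A$ has entropy at most $1$. Thus $I(B_\M|X_\A)\le M-k$. Sum \eqref{eq:padinfo} over the singletons, in which each pair is counted twice, and apply \eqref{eq:tc} to $B_\M$. For $Q=X_\A$ this gives
\begin{align}
M-G\le(M-k)+2z-z=M-k+z.\label{eq:Gb}
\end{align}
Next, $I(X_\M;UY|X_\A)=k-|\A|+z$ and $I(B_\S;UY|X_\A)\le|\S\setminus\A|$. For the same $Q$, inequality \eqref{eq:padinfo} therefore gives
\begin{align}
F_\S-|\S|\ge k-|\S\cup\A|+\sum_{e:\,e\cap\S=\varnothing}z_e.\label{eq:Fb}
\end{align}

\subsection{The Choice of $Q$}
Let $R=k/2$, so that $3R\le M$. By time-sharing, the vectors $(G,(F_\S)_\S)$ obtained from different $p(q|x_\M)$ form a bounded convex set. Apply the minimax theorem to the part of this set where $G\ge R$. It then suffices to find, for each distribution of a random set $\S$, a $Q$ with
\begin{align}
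G\ge R,\qquad\mathbb E F_\S\ge R.\label{eq:goal}
\end{align}
The choice $Q=X_\M$ gives $G=M$ and $F_\S=|\S|$. It satisfies \eqref{eq:goal} if $\sigma:=\mathbb E|\S|\ge R$. So suppose $\sigma<R$, and set
\begin{align}
\delta=\frac{R-\sigma}{M-R},\quad \A=\Big\{m:\Pr(m\in\S)>\frac{1-\delta}{2}\Big\}.
\end{align}
We have $0<\delta\le1/2$. For every $m$, $\Pr(m\in\S\cup\A)\le\frac{2}{1-\delta}\Pr(m\in\S)$. Hence
\begin{align}
\mathbb E|\S\cup\A|\le\frac{2\sigma}{1-\delta}\le R+\sigma
\end{align}
where the last step is equivalent to $R+\sigma\le M-R$. In particular, $|\A|<k$. A pair outside $\A$ misses $\S$ with probability at least $\delta$. For $Q=X_\A$, inequality \eqref{eq:Fb} thus gives
\begin{align}
\mathbb EF_\S-\sigma\ge R-\sigma+\delta z=\delta(M-R+z).
\end{align}
Now use $Q=X_\A$ with probability $\theta=(M-R)/(M-R+z)$ and $Q=X_\M$ otherwise, and include the independent selecting coin in $Q$. With \eqref{eq:Gb}, we obtain
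\begin{align}
M-G&\le\theta(M-k+z)\le M-R\\
\mathbb EF_\S&\ge\sigma+\theta\delta(M-R+z)=R.
\end{align}
This is \eqref{eq:goal}, and it proves the first claim.

For $M\ge6$, the choice $k=\lfloor M/2\rfloor+1$ satisfies $k\le2M/3$. The left inequality in \eqref{eq:auxratio} then follows from \eqref{eq:small} as $\nu\to\infty$. For $M\le5$ it follows from \eqref{eq:chain}, because $\gamma_M\le2$. The right inequality follows from \eqref{eq:chain} and \eqref{eq:rate}.

\end{document}
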